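# The limits of weighting and shifting in conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel estimator of a conditional density is a mixture with nonnegative weights, and Hyndman, Bashtannyk and Grunwald (1996) improved it by shifting its components. We find the exact worst-case exponent of integrated mean square error for such mixtures, provided the weights, shifts and kernels do not depend on the responses being averaged. The density has two derivatives in the response and Hölder smoothness $s\in(1,2]$ in $m$ explanatory variables. The design is supported on a set of box-counting dimension at most $k$, where $k\in(0,m]$ need not be an integer. Signed weights give the rate $n^{-4s/(5s+2k)}$. Nonnegative weights reach this exponent if and only if $s\le 3-(m-k)$. Otherwise $k$ is replaced by a larger number, computed from a linear recurrence. The lower bound holds even when weights and shifts are chosen with knowledge of the true density. An explicit estimator matches it within a factor $n^\nu$ for every $\nu>0$.

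## 1 Introduction

We study how accurately the density of a real response $Y$, given $X=x\in[0,1]^m$, can be estimated by a weighted mixture of kernels. Hyndman, Bashtannyk and Grunwald (1996), henceforth HBG, obtained the rate $n^{-2/3}$ for the standard estimator with one explanatory variable and a smooth design density. They noted that irregular designs bias its mean. Their remedy moves the kernels according to a better regression smoother and keeps the weights nonnegative, so that the estimate remains a density. We ask how far the best weights and the best shifts can take this construction.

An example shows the difficulty. Take $1/a$ equally spaced positions on a segment in $\mathbb R^3$. At each position place a perpendicular parabolic arc of size $a$, carrying $a^{-1/2}$ design points. This set has the covering numbers of a curve, and local linear regression can pool each arc with bias of order $a^2$. However, each point lies at distance of order $a^2$ or more from the convex hull of the rest of its arc. Nonnegative weights with smaller bias must treat all $a^{-3/2}$ points separately. For them the design behaves as if it had dimension $3/2$.

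Nonnegative weights summing to one are the probability weights of Stone (1977). Under Lipschitz smoothness they give optimal regression rates without a design density (Györfi et al., 2002) and adapt to intrinsic dimension (Kulkarni and Posner, 1995; Kpotufe, 2011). Adaptation at higher smoothness is known for other methods. These include local polynomials on manifolds (Bickel and Li, 2007), and neural networks and support vector machines under box-counting conditions (Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021).

For conditional densities, Fan et al. (1996) used signed local polynomial weights. Hall et al. (1999) and De Gooijer and Zerom (2003) used probability weights that reproduce local linear bias in the interior of a regular design. Efromovich (2007) and Li et al. (2022) give minimax rates over all estimators. These results do not determine how much smoothness probability weights can exploit on an irregular set of low dimension. We show that, between one and two derivatives, they retain the usual exponent exactly up to three minus the codimension.

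Section 2 defines the estimators and Section 3 gives their rates. Section 4 treats the conditional mean and the recentred estimators of HBG. The proofs are in Section 5.

## 2 Mixture estimators of conditional densities

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent, with $X_j\sim\mu$ and conditional density $f_x=f(\cdot\mid x)$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$ and $|\cdot|$ for the Euclidean norm. Fix $1<s\le2$, $0<k\le m$, $L>0$ and $C_0\ge1$. Positive constants $c,C$ may depend on these quantities, on $m$ and on the kernel $K$ below.

Let $\mathcal F$ consist of the conditional densities satisfying
$$
\|f_x\|\le L,\qquad \|f_x''\|\le L,\qquad \|f_z-f_x-A_x(z-x)\|\le L|z-x|^s \tag{1}
$$
for all $x,z\in[0,1]^m$. Primes denote derivatives in $y$, and $A_x:\mathbb R^m\to L_2$ is linear with norm at most $L$.

Call a subset of $[0,1]^m$ *$k$-dimensional* if, for each $0<D\le1$, it is covered by at most $C_0D^{-k}$ sets of diameter at most $D$. Let $\mathcal D$ be the class of distributions with $k$-dimensional support. As in HBG, the error is weighted by the design:
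$$
\mathrm{IMSE}(\hat f)=\mathsf E\int\|\hat f_x-f_x\|^2\,\mu(dx).
$$

A *mixture estimator* has the form
$$
\hat f(y\mid x)=\sum_{j=1}^n w_jK_j(y-Y_j),\qquad w_j\ge0,\quad \sum_j w_j=1, \tag{2}
$$
where each $K_j$ is a probability density. The $w_j$ and $K_j$ may depend on $x$, on $X_1,\dots,X_n$, on independent data, and even on $f$ and $\mu$. They may not depend on $Y_1,\dots,Y_n$. The $K_j$ need not be centred, so (2) allows a separate shift and bandwidth for each observation. It includes the standard estimator and HBG's $\hat f_1$, which shifts $Y_j$ by $r(x)-r(X_j)$, where $r$ is the conditional mean.

The upper bounds need no shifts. Define
$$
B_x(w)=\Big|\sum_jw_j(X_j-x)\Big|+\sum_j|w_j|\,|X_j-x|^s,\qquad J_x(w)=B_x(w)^2+|w|^{8/5}.
$$
Let $K$ be an even, square integrable density with finite variance $\sigma_K^2$, and put
$$
\hat f^{+}(y\mid x)=\sum_j\frac{w_j}{b}K\Big(\frac{y-Y_j}{b}\Big),\qquad b=|w|^{2/5}, \tag{3}
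$$
where $w$ minimizes the strictly convex function $J_x$ over probability weights. Define $\hat f^\pm$ in the same way, requiring only $\sum w_j=1$. Neither estimator uses $k$. Choosing weights to minimize a risk bound goes back to Sacks and Ylvisaker (1978), and Abadie and L'Hour (2021) use a similar criterion on the simplex.

## 3 Asymptotic properties of mixture estimators

### Rates of convergence

Write
$$
\gamma=s-1,\qquad l=\lfloor k\rfloor,\qquad \phi=k-l,\qquad d=l+\min(1,\phi/\gamma).
$$
Define a sequence by
$$
u_j=k+d-j\quad(0\le j\le l),\qquad 2u_j=(1-\phi)u_{j-l}+\phi u_{j-l-1}\quad(j>l). \tag{4}
$$
When $l=0$, the second equation means $u_j=ku_{j-1}/(1+k)$. Finally, let
$$
\kappa=\max\{k,\ sk-(s-1)u_{m-1}\}. \tag{5}
$$

**Theorem 1** *In the setting of Section 2, the following hold.*

*(i) Uniformly over $\mathcal F$ and $\mathcal D$, $\ \mathrm{IMSE}(\hat f^\pm)\le Cn^{-4s/(5s+2k)}$.*

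*(ii) For each $\nu>0$, uniformly over $\mathcal F$ and $\mathcal D$, $\ \mathrm{IMSE}(\hat f^+)\le C_\nu n^{-4s/(5s+2\kappa)+\nu}$.*

*(iii) For every large $n$ there are $f\in\mathcal F$ and $\mu\in\mathcal D$ such that every mixture estimator satisfies*
$$
\mathrm{IMSE}(\hat f)\ge c\,n^{-4s/(5s+2\kappa)}.
$$
*The densities $f_x$ can be taken even, with variances at most $C$.*

*(iv) We have $\kappa=k$ if and only if $s\le3-(m-k)$. For fixed $k$ and $s$, $\kappa\to sk$ as $m\to\infty$.*

Thus knowledge of $f$ and freedom to shift leave the worst-case exponent unchanged. As $m$ grows, that exponent tends to $4/(5+2k)$, the value associated with Lipschitz dependence on $x$. In this limit the benefit of all further smoothness in $x$ is lost.

The designs in (iii) are discrete and depend on $n$. The bound concerns the form (2). It does not apply to nonlinear corrections of a signed estimate, such as those of Glad et al. (2003).

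### Some special cases

If $m\ge3$ and $m-2\le k<m-1$, then
$$
\kappa=k+\tfrac12\max\{0,\ s-3+m-k\}.
$$
On designs of dimension $3/2$ in $\mathbb R^3$, for example, nonnegative weights retain the usual exponent precisely when $s\le3/2$. If $m=2$ and $k<1$, then $\kappa=\max\{k,\,sk/(1+k)\}$.

For an integer $k<m$,
$$
\kappa=k+(s-1)\sum_{j=1}^{m-1-k}2^{-\lceil j/k\rceil}.
$$
Take $s=2$ and $k=1$, for which signed weights give HBG's exponent $2/3$. Mixtures have exponent $2/3$ when $m\le2$, $8/13$ when $m=3$, and $16/27$ when $m=4$. The limit is $4/7$.

## 4 Conditional means and recentred estimators

With centred kernels, the mean of (2) is $\sum w_jY_j$. The same number $\kappa$ governs this smoother.

**Theorem 2** *Suppose that $\mu\in\mathcal D$, that $\mathsf{Var}(Y\mid X)\le1$, and that $r$ satisfies the scalar version of the last condition in (1). Consider smoothers $\hat r(x)=\sum w_jY_j$ whose weights depend only on $x$ and $X_1,\dots,X_n$, with risk $\mathsf E\int(\hat r-r)^2d\mu$. For every $\nu>0$ and large $n$, the minimax risk over probability weights lies between*
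$$
c\,n^{-2s/(2s+\kappa)}\quad\text{and}\quad C_\nu n^{-2s/(2s+\kappa)+\nu}.
$$
*Signed weights attain $Cn^{-2s/(2s+k)}$.*

When $s>3-(m-k)$, shifting therefore does something for the mean that design-based reweighting cannot do. It can give the mixture the mean of a signed smoother.

HBG obtain a prescribed mean exactly by also subtracting the weighted average residual. Their estimators $\hat f_2$ and $\hat f_*$ place kernels $K(\cdot/b)/b$ at
$$
\hat r(x)+Y_j-\hat r(X_j)-\sum_iw_i\{Y_i-\hat r(X_i)\}, \tag{6}
$$
with $\hat r=r$ in the case of $\hat f_2$. The last term takes them outside (2), but the lower bound for the density survives.

**Corollary 1** *There is $b_0>0$ such that Theorem 1(iii) also holds for the estimators defined by (6), with arbitrary probability weights, any $\hat r$ and any $b\le b_0$, provided these are chosen without using $Y_1,\dots,Y_n$.*

This covers $\hat f_2$, and $\hat f_*$ with any smoother fitted to an independent sample. We make no claim when $\hat r$ is fitted to the same responses.

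## 5 Derivations

Throughout, $0<\epsilon\le1$, $a=\epsilon^{1/s}$ and $\eta=a^\gamma=\epsilon/a$.

**Lemma 1** *The differences $t_j=u_{j-1}-u_j$ lie in $(0,1]$ and are nonincreasing. Also $u_l\ge k\ge u_{l+1}$, and $u_{l+1}=k$ exactly when $\phi\ge\gamma$.*

**Proof:** We have $t_j=1$ for $j\le l$. Next, $t_{l+1}=(1+d-l)/2$ if $l\ge1$, and $t_1=(k+d)/(k+1)$ if $l=0$. Subtracting consecutive equations in (4) gives
$$
2t_j=(1-\phi)t_{j-l}+\phi t_{j-l-1}\qquad(j\ge l+2). \tag{7}
$$
For $l=0$ the sequence is geometric. For $l\ge1$ we have $t_{l+2}\le1/2\le t_{l+1}$, and the first claim follows by induction. Finally, $u_l=k+d-l$ and $t_{l+1}\ge d-l$, with equality exactly when $d-l=1$. □

Hence $u_{m-1}\ge k$ exactly when $m-1\le l$, or $m-1=l+1$ and $\phi\ge\gamma$. This is the condition $k\ge m-2+\gamma$. Also $0<u_j\le u_{j-l-1}/2$ for $j>l$, so $u_j\to0$. This proves Theorem 1(iv).

### 5.1 Counting points that cannot be pooled

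Call $x_1,\dots,x_N$ *$\epsilon$-exposed* if there are vectors $v_i$ with $|v_i|\le1$ such that
$$
|x_j-x_i|^s+v_i\cdot(x_j-x_i)\ge\epsilon\qquad(j\ne i). \tag{8}
$$

**Proposition 1** *For every $\nu>0$, an $\epsilon$-exposed subset of a $k$-dimensional set has at most $C_\nu a^{-\kappa-\nu}$ points.*

Without the first term of (8) and the dimension restriction, this is the counting problem behind the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975). Our proof borrows three ideas: polar volumes, as used in polytope approximation (see Arya et al., 2023); Minty's (1962) parametrization of monotone relations; and a division into flat and non-flat scales, as in Cheeger and Naber (2013).

We use John's (1948) theorem: a convex body in $\mathbb R^q$ contains an ellipsoid and is contained in the concentric $q$-fold dilation of that ellipsoid. It implies $\mathrm{vol}(W)\,\mathrm{vol}(W^\circ)\ge c_q$ for an origin-symmetric body $W$, where $W^\circ=\{y:y\cdot z\le1\text{ for all }z\in W\}$.

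Associate with each exposed point the convex body
$$
V_i=\{v:\ |v|\le2,\ \ 2|x_j-x_i|^s+v\cdot(x_j-x_i)\ge\epsilon/4\ \text{ for all }j\ne i\}.
$$
Since $\eta|z|\le\epsilon+|z|^s$, it contains the ball of radius $\eta/2$ about $v_i$. It also contains $v_i/2$, so it lies within $3\,\mathrm{diam}(V_i)$ of the origin.

Round the semiaxes of its John ellipsoid to powers of two and truncate them to $[\eta,1]$. This changes them by bounded factors. Call the result, $\theta_1\le\dots\le\theta_m$, the *type* of $x_i$. There are at most $C\log^m(2/\epsilon)$ types. Fix a type, and let $N_\theta$ be its number of points. All the corresponding bodies lie in the ball $|v|\le C\theta_m$.

**Lemma 2** *Suppose $i\ne j$, $|x_j-x_i|^s\le\epsilon/16$, $v\in V_i$ and $v'\in V_j$. Then $T=(v-v')\cdot(x_j-x_i)\ge\epsilon/4$, and*
$$
\frac{\epsilon}{16T}(v-v')\in(V_i-V_i)\cap(V_j-V_j).
$$
*In particular, $V_i$ and $V_j$ are disjoint.*

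**Proof:** Both $v\cdot(x_j-x_i)$ and $v'\cdot(x_i-x_j)$ are at least $\epsilon/8$, and their sum is $T$. Put $\omega=\epsilon/(16T)\le1/4$. For $h\ne i$ and $z=x_h-x_i$,
$$
v'\cdot z\ge-2|x_h-x_j|^s-T\ge-4|z|^s-2T.
$$
Also $v_i\cdot z\ge\epsilon-|z|^s$ and $v\cdot z\ge-2|z|^s$. Therefore
$$
\{\tfrac12v_i+(\tfrac12-\omega)v+\omega v'\}\cdot z\ \ge\ \tfrac38\epsilon-2|z|^s.
$$
The vector in braces thus belongs to $V_i$, as does $(v_i+v)/2$. Their difference gives the assertion for $V_i$. The argument for $V_j$ is symmetric. □

**Lemma 3** *Let $1\le q<m$ and $D\le a$. A set of diameter at most $D$ contains at most*
$$
C\prod_{j\le q}\Big(1+\frac{D\theta_j}{\epsilon}\Big)\prod_{j>q}\frac{\theta_m}{\theta_j}
$$
*points of type $\theta$.*

**Proof:** After dividing the set into boundedly many pieces, we may assume $D^s\le\epsilon/16$. Let $H_i$ be spanned by the $q$ shortest axes of the John ellipsoid of $V_i$. Using a fixed finite net of $q$-dimensional subspaces, divide the points further into boundedly many groups. In each group there is a subspace $H$ whose orthogonal projection $P_H$ is within $1/2$ of every $P_{H_i}$ in operator norm.

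Fix a group. Let $W_i$ be the Minkowski sum of $(V_i-V_i)\cap H$ and the centred ball of radius $\epsilon/D$ in $H$. The restriction of $P_{H_i}$ to $H$ has singular values at least $1/2$, and so does the restriction of $P_{H^\perp}$ to $H_i^\perp$. Hence
$$
\mathrm{vol}_q(W_i)\le C\prod_{j\le q}(\theta_j+\epsilon/D),\qquad
\mathrm{vol}_{m-q}(P_{H^\perp}V_i)\ge c\prod_{j>q}\theta_j. \tag{9}
$$

Fix $z\in H^\perp$, and consider the indices for which $V_i$ meets $z+H$. For any two of them, Lemma 2 gives $g\in W_i\cap W_j$ with $g\cdot(x_j-x_i)=\epsilon/16$. Taking polars in $H$, the sets $P_Hx_i+(\epsilon/40)W_i^\circ$ are therefore disjoint. They lie in a ball of radius $2D$, and each has volume at least $c\epsilon^q/\mathrm{vol}_q(W_i)$. So there are at most $C\prod_{j\le q}(1+D\theta_j/\epsilon)$ such indices.

Integrating this bound over $|z|\le C\theta_m$ and using the second part of (9) proves the lemma. □

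The next lemma deals with scales above $a$. It is the source of the threshold $\phi=\gamma$.

**Lemma 4** *For every $\nu>0$,*
$$
N_\theta\le C_\nu\,a^{-k-\nu}\Big(\frac{\eta}{\theta_m}\Big)^{d}\prod_{j=1}^m\frac{\theta_m}{\theta_j}.
$$

**Proof:** Put $\rho=\theta_m^{1/\gamma}\in[a,1]$ and
$$
\Gamma=\{(x_i,v):x_i\text{ has type }\theta,\ v\in V_i\}.
$$
Any $(x,v),(x',v')\in\Gamma$ satisfy $|v|\le C\rho^\gamma$ and
$$
v\cdot(x'-x)\ge-2|x'-x|^s. \tag{10}
$$
A *$D$-box* is a product $Q\times P$ of grid cubes in $\mathbb R^m$ with sides $D$ and $D^\gamma$. Let $Z(D)$ count the $D$-boxes meeting $\Gamma$. Then $Z(\rho)\le C\rho^{-k}$.

Fix a large $\Lambda$, let $D\le\rho$, and put $D'=D/\Lambda$. Call a $D$-box *flat* if the $x$-components of its points in $\Gamma$ all lie within $D'$ of one $l$-dimensional affine subspace.

*Flat boxes.* Set $\xi=x/D'$ and $z=5\xi-v/(D')^\gamma$. Adding (10) to its counterpart for $v'$ and using $t^s\le1+t^2$ gives
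$$
(z'-z)\cdot(\xi'-\xi)\ge|\xi'-\xi|^2-4.
$$
Thus $|z'-z|\le1$ implies $|x'-x|\le3D'$ and $|v'-v|\le16(D')^\gamma$. Each set of $z$-values of diameter one therefore accounts for boundedly many $D'$-boxes.

In a flat box, the $z$-values lie within $C\Lambda^\gamma$ of an $l$-dimensional ball of radius $C\Lambda$. The part of $\Gamma$ in that box consequently meets at most $C\Lambda^{l+(m-l)\gamma}$ of the $D'$-boxes. Here $C$ does not depend on $\Lambda$.

*Non-flat boxes.* These occur only if $l<m$. In such a box $Q\times P$, choose $x$-components $y_0,\dots,y_{l+1}$ successively, each farther than $D'$ from the affine span of its predecessors. The matrix $A$ with rows $(y_j-y_0)/D$, $1\le j\le l+1$, has least singular value at least some $\sigma=\sigma(m,\Lambda)>0$.

Use a fixed subdivision of $Q$ into $C_\Lambda$ cubes of diameter at most $\sigma D/(8\sqrt m)$, and let $Q_j$ be the one containing $y_j$. Define
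$$
h_j(v)=\min_{x_i\in Q_j}v\cdot x_i,\qquad
\Phi(v)=D^{-1}\big(h_j(v)-h_0(v)\big)_{j=1}^{l+1},
$$
where the minimum is over points of type $\theta$. The map $\Phi$ depends only on the tuple $(Q_0,\dots,Q_{l+1})$.

Each $y_j$ is paired in $\Gamma$ with some vector in $P$. By (10), $v\cdot(x_i-y_j)\ge-CD^s$ for every $v\in P$ and every $x_i\in Q$ of type $\theta$. It follows that $|\Phi|\le CD^\gamma$ throughout $P$.

The function $h_j(v)-v\cdot y_j$ has Lipschitz constant at most $\mathrm{diam}(Q_j)$, so $\Phi(v)-Av$ has Lipschitz constant at most $\sigma/4$. On every translate of the row space of $A$ we therefore have $|\Phi(v)-\Phi(v')|\ge\sigma|v-v'|/2$. By Fubini's theorem,
$$
\mathrm{vol}\{v:|v|\le C\rho^\gamma,\ |\Phi(v)|\le CD^\gamma\}\le C_\Lambda D^{\gamma(l+1)}\rho^{\gamma(m-l-1)}.
$$
Each tuple thus arises from at most $C_\Lambda(\rho/D)^{\gamma(m-l-1)}$ cubes $P$. There are at most $CD^{-k}$ cubes $Q$ and $C_\Lambda$ tuples in each. Every $D$-box meets at most $C_\Lambda$ of the $D'$-boxes.

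*Iteration.* The larger of $l+(m-l)\gamma$ and $k+\gamma(m-l-1)$ is $\alpha=k+\gamma(m-d)$. The two cases give
$$
Z(D/\Lambda)\le C\Lambda^\alpha Z(D)+C_\Lambda\rho^{-k}(\rho/D)^\alpha.
$$
Choose $\Lambda$ with $\Lambda^\nu\ge2C$. By induction, $Z(D)\le C_\nu\rho^{-k}(\rho/D)^{\alpha+\nu}$ for $D=\rho,\rho/\Lambda,\dots$.

Stop at the first such $D$ with $(\sqrt mD)^s\le\epsilon/16$. It is of order $a$. By Lemma 2, points in the same cube $Q$ now have disjoint bodies. Summing over the points of type $\theta$,
$$
cN_\theta\prod_j\theta_j\le\sum_i\mathrm{vol}(V_i)\le Z(D)D^{\gamma m}\le C_\nu a^{-k-\nu}(\theta_m/\eta)^{m-d}\eta^m.
$$
This is the required bound. □

**Proof of Proposition 1:** We may assume $\epsilon<1$ and $N_\theta\ge1$. Write $\theta_m/\eta=\eta^{-\lambda}$ and $\theta_m/\theta_j=\eta^{-\tau_j}$, so that $0\le\tau_j\le\lambda\le1$. Put $S_q=\sum_{j>q}\tau_j$, noting that $S_{m-1}=0$. Define $B$ by $N_\theta=C_\nu a^{-k-\nu}\eta^{-B}$, with $C_\nu$ sufficiently large.

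Lemma 4 gives
$$
B\le S_0-d\lambda. \tag{11}
$$
For $l<q<m$, cover the set by $C_0D^{-k}$ pieces of diameter $D=\epsilon/\theta_{q-l}\le a$. Lemma 3 gives
$$
B\le k\lambda-\phi\tau_{q-l}-\sum_{q-l<j\le q}\tau_j+S_q. \tag{12}
$$

Set $U_q=S_q+k\lambda-B$. From (11) and $\tau_j\le\lambda$, we obtain $U_j\ge\lambda u_j$ for $j\le\min(l,m-1)$. Inequality (12) rearranges to
$$
2U_q\ge(1-\phi)U_{q-l}+\phi U_{q-l-1}.
$$
Comparison with (4) shows inductively that $U_{m-1}\ge\lambda u_{m-1}$. Hence $B\le\max(0,k-u_{m-1})$, and $N_\theta\le C_\nu a^{-\kappa-\nu}$. Summing over types adds a logarithmic factor, which can be absorbed because $\nu$ is arbitrary. □

### 5.2 The upper bounds

**Proof of Theorem 1(i) and (ii):** Conditionally on the design, the bias of (3) has norm at most $LB_x(w)+L\sigma_K^2b^2/2$. Its integrated variance is at most $\|K\|^2|w|^2/b$. The conditional mean square error is therefore at most $CJ_x(w)$, for either kind of weights.

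Add an independent point $X_0\sim\mu$. Let $M_i^2$ be the minimum of $J_{X_i}$ computed from the other $n$ points. Then $M_0,\dots,M_n$ are exchangeable and bounded by $C$, and $\mathrm{IMSE}\le C\,\mathsf EM_0^2$. Put $T=\lceil2(m+1)\epsilon^{-5/2}\rceil$.

Consider probability weights first. For these,
$$
B_x(w)=\max_{|v|\le1}\sum_jw_j\{|X_j-x|^s+v\cdot(X_j-x)\}.
$$
Suppose that, for each $v$, at least $T$ of the terms in braces are less than $\epsilon$. The minimax theorem, applied to probability weights bounded by $1/T$, gives one such vector with $B_x(w)\le\epsilon$. It has $|w|^2\le1/T$, so $J_x(w)\le2\epsilon^2$.

Consequently, each index with $M_i>2\epsilon$ has a vector $v_i$ for which (8) fails at fewer than $T$ other indices. Join two such indices if (8) fails in either direction. This graph has average degree at most $2T-2$. By Turán's bound, it has an independent set containing at least a fraction $1/(2T)$ of its vertices. That set is $\epsilon$-exposed. Proposition 1 and exchangeability give
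$$
\Pr(M_0>2\epsilon)\le C_\nu n^{-1}\epsilon^{-5/2-(\kappa+\nu)/s}. \tag{13}
$$

For signed weights, partition the support into at most $C_0a^{-k}$ sets of diameter at most $a$. Take any $T$ sample points in one set. Their linear regression hat matrix $H$ has trace at most $m+1$, so some $H_{ii}\le(m+1)/T\le1/2$. The weights $w_j=H_{ij}/(1-H_{ii})$, $j\ne i$, reproduce affine functions at $X_i$ and satisfy
$$
|w|^2=\frac{H_{ii}}{1-H_{ii}}\le\frac CT,\qquad \sum_j|w_j|\le C.
$$
Thus $M_i\le C\epsilon$. Each set therefore contains fewer than $T$ points with $M_i>C\epsilon$, and
$$
\Pr(M_0>C\epsilon)\le Cn^{-1}\epsilon^{-5/2-k/s}. \tag{14}
$$

For a bounded variable, a tail bound $Cn^{-1}\epsilon^{-\beta}$ with $\beta>2$ integrates to a second moment of order at most $n^{-2/\beta}$. Applying this to (13) and (14) proves both assertions. □

### 5.3 A least favourable design

**Lemma 5** *For small $\epsilon$ there are a $k$-dimensional set $S$ with at least $ca^{-\kappa}$ points and a smooth map $g(x)=(x,\epsilon G(x))$ with the following properties. The map $G$ has $O(\log(1/\epsilon))$ components and $|G|\le1$. The derivative of $g$ is bounded by $C$, and its first-order Taylor remainder is at most $C|z-x|^s$. For each $x\in S$ there is a vector $\zeta_x$ with $|\zeta_x|\le C$ such that*
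$$
\zeta_x\cdot\{g(z)-g(x)\}\ge c\epsilon\qquad(z\in S,\ z\ne x). \tag{15}
$$

**Proof:** *The points.* Suppose first that $m\ge l+2$. Call an index $j$ *straight* if $j\le l$, or if $j=l+1$ and $\phi\ge\gamma$. Call all other indices *curved*. For every $j\ge1$, put $\delta_j=a\eta^{1-t_j}$ and
$$
n_j=\begin{cases}a^{-1},&j\le l,\\ a^{-\phi},&j=l+1\text{ and straight},\\ \eta^{-t_j},&j\text{ curved}.\end{cases}
$$
Let $e_j=n_j\delta_j\le1$. Straight indices have $\delta_j=a$, and curved indices have $\delta_j^2/e_j=\epsilon$. The values in Lemma 1 give
$$
n_1\cdots n_q=a^{-k}\eta^{u_q-k}\qquad(q\ge l+1). \tag{16}
$$

For $j<m$, let the coordinate $x^{(j)}$ range over $\{0,\delta_j,\dots,(\lfloor n_j\rfloor-1)\delta_j\}$. Set the last coordinate equal to
$$
F(x)=\frac1m\sum_{j<m,\ j\text{ curved}}\frac{(x^{(j)})^2}{e_j}.
$$
By (16), the resulting set $S$ has at least $ca^{-\kappa}$ points.

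*Their dimension.* Since $|\nabla F|\le2$ on $\prod_{j<m}[0,e_j]$, the covering number of $S$ at scale $D$ is at most $C\Pi(D)$, where
$$
\Pi(D)=\prod_{j<m}\min\{n_j,\max(1,e_j/D)\}.
$$
The function $\log\{D^k\Pi(D)\}$ is convex in $\log D$ between consecutive values among $1,\delta_1,\dots,\delta_{m-1}$. Also $\Pi(1)=1$, and $\Pi$ is constant below $\delta_{m-1}$. To prove $\Pi(D)\le D^{-k}$, it therefore suffices to take $D=\delta_i$.

For straight $j$ we have $e_j\ge a\ge\delta_i$. For curved $j$ we have $e_j/\delta_i=\eta^{t_i-2t_j}$. Equation (7) gives $t_{j-l}\le2t_j\le t_{j-l-1}$ for $j\ge l+2$, and $2t_{l+1}\ge1$ if $l\ge1$. With $q=i+l$, it follows that $e_j\ge\delta_i$ for $i<j\le q$, and $e_j\le\delta_i$ for $j>q$.

Extending the product to all $j\ge1$ can only increase it. Hence
$$
\Pi(\delta_i)\le n_1\cdots n_q\prod_{i<j\le q}\frac{\delta_j}{\delta_i}
=a^{-k}\eta^{\,2u_q-u_i+lt_i-k}=\delta_i^{-k},
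$$
because (4) says that $2u_q=u_i+\phi t_i$.

*The map.* The straight coordinates form a lattice of spacing $a$ with at most $a^{-m}$ points. Assign to these points unit vectors in dimension $O(\log(1/a))$ whose pairwise inner products are at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $G$, a function of the straight coordinates alone, interpolate these vectors by disjoint smooth bumps of radius $a/3$. If there are no straight coordinates, let $G$ be a constant unit vector. The derivative of $\epsilon G$ is at most $C\eta$, and its Taylor remainder is at most
$$
C\min\{\eta|z-x|,\ \epsilon a^{-2}|z-x|^2\}\le C|z-x|^s.
$$

For $x,z\in S$, consider
$$
\big\{z^{(m)}-x^{(m)}-\nabla F(x)\cdot(z-x)\big\}+\epsilon\big\{1-G(x)\cdot G(z)\big\}. \tag{17}
$$
This is a linear function of $g(z)-g(x)$ of norm at most $C$. Both terms are nonnegative. The first is at least $\epsilon/m$ if a curved coordinate differs, and the second is at least $\epsilon/2$ if a straight coordinate differs. This proves (15).

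If $m\le l+1$, then $\kappa=k$. Take all $m$ coordinates straight, with spacing $a$, using $n_j=a^{-1}$ for $j\le l$ and $n_{l+1}=a^{-\phi}$. This lattice has covering numbers at most $CD^{-k}$. The second term of (17) alone gives (15).

Finally, shrink $S$ by a fixed factor so that its covering constant is at most $C_0$, and rescale the argument of $G$ accordingly. Only the constants change. □

### 5.4 The lower bounds

**Proof of Theorem 1(iii):** Let $p$ be a dilation of the density proportional to $(\sin y/y)^4$, wide enough that $\|p\|,\|p''\|\le L/2$. It is even and has finite variance. Its Fourier transform $\tilde p$ vanishes outside some interval $[-\Omega,\Omega]$.

The functions $\psi_i(y)=p(y)\cos(3i\Omega y)$, $i\ge1$, have equal norms and integrate to zero. Their Fourier supports are disjoint from one another and from that of $p$. Using Lemma 5, let $\mu$ be uniform on $S$ and put
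$$
f_x=p+c_1\sum_ig_i(x)\psi_i.
$$
We have $\|\psi_i''\|\le Ci^2$, and $\epsilon$ times any fixed power of $\log(1/\epsilon)$ is bounded. Thus a small constant $c_1$ ensures that $0\le f_x\le2p$ and $f\in\mathcal F$. Each $f_x$ is even.

Fix $x\in S$, and condition on the design and any independent data. Let $\mathcal E$ be the conditional expectation of $\|\hat f_x-f_x\|^2$. Define
$$
\beta_j^2=\int\min(z^2,1)K_j(z)\,dz,\qquad \chi_j(t)=\int\cos(tz)K_j(z)\,dz.
$$

We first show that the shifts must be small, using the positivity argument of Korovkin (1960). The real part of the Fourier transform of the bias is
$$
\sum_jw_j\chi_j(t)\tilde f_{X_j}(t)-\tilde f_x(t), \tag{18}
$$
and its norm is at most $C\sqrt{\mathcal E}$. On $[-\Omega,\Omega]$ it equals $-\tilde p(t)\sum w_j\{1-\chi_j(t)\}$. Choose $t_0>0$ with $\tilde p\ge1/2$ on $[0,t_0]$. Since $\int_0^{t_0}(1-\cos tz)\,dt\ge c\min(z^2,1)$, we obtain
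$$
\sum_jw_j\beta_j^2\le C\sqrt{\mathcal E}. \tag{19}
$$

Next, $0\le1-\chi_j(t)\le2(1+t^2)\beta_j^2$. By (1) and (19), replacing every $\chi_j$ in (18) by one changes that function by at most $C\sqrt{\mathcal E}$ in norm. Orthogonality of the $\psi_i$ now gives
$$
\Big|\sum_jw_j\{g(X_j)-g(x)\}\Big|\le C\sqrt{\mathcal E}.
$$
By (15), the observations with $X_j\ne x$ have total weight at most $C\sqrt{\mathcal E}/\epsilon$.

Suppose that $\mathcal E\le c\epsilon^2$ for a sufficiently small $c$. Together with (19), the last bound shows that
$$
I=\{j:X_j=x,\ \beta_j^2\le\epsilon\}
$$
has weight at least $1/2$. For $j\in I$ and small $\epsilon$, the density $K_j$ puts mass at least $1/2$ on $|z|\le\sqrt{2\epsilon}$. The integrated variance of $K_j(\cdot-Y_j)$ is therefore
$$
\|K_j\|^2-\|K_j*f_x\|^2\ge c\epsilon^{-1/2}-L^2.
$$
Conditional independence and the Cauchy–Schwarz inequality give $\mathcal E\ge c\epsilon^{-1/2}/\#I$ for small $\epsilon$.

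By Markov's inequality, with probability at least $1/2$ there are at most $2n/\#S$ observations at $x$. Hence
$$
\mathrm{IMSE}\ge c\min\{\epsilon^2,\ n^{-1}\epsilon^{-1/2-\kappa/s}\}.
$$
Taking $\epsilon=n^{-2s/(5s+2\kappa)}$ completes the proof. □

**Proof of Theorem 2:** For the upper bounds, repeat Section 5.2 with the criterion $B_x(w)^2+|w|^2$ and with $T=\lceil2(m+1)\epsilon^{-2}\rceil$.

For the lower bound, use the uniform design on $S$ and standard normal errors. In Lemma 5, assign orthonormal vectors to the lattice points, since the number of components of $G$ is now immaterial. Let $r=c_1\xi\cdot g$, where $\xi$ has independent uniform signs as entries. The bumps are disjoint, so every such $r$ is admissible for small $c_1$.

Averaged over $\xi$, the conditional risk at $x$ is
$$
c_1^2\Big|\sum_jw_j\{g(X_j)-g(x)\}\Big|^2+|w|^2.
$$
By (15), either this is at least $c\epsilon^2$ or the observations at $x$ carry at least half the weight. As before, the integrated risk is at least $c\min\{\epsilon^2,n^{-1}\epsilon^{-\kappa/s}\}$. Take $\epsilon=n^{-s/(2s+\kappa)}$. □

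**Proof of Corollary 1:** Let $\bar Y=\sum w_jY_j$. The estimator defined by (6) is $\hat f(y+\bar Y\mid x)$ for a mixture estimator $\hat f$. Use the density from Theorem 1(iii), and write $\mathcal E_*$ and $\mathcal E$ for the respective conditional mean square errors.

The responses have conditional mean zero and bounded variance, so $\bar Y$ has conditional second moment at most $C|w|^2$. Since $\|f_x'\|^2\le\|f_x\|\,\|f_x''\|\le L^2$,
$$
\mathcal E\le2\mathcal E_*+C|w|^2.
$$
The variance of $\hat f$ gives $\mathcal E\ge(\|K\|^2/b-L^2)|w|^2$. For small $b_0$ we therefore have $\mathcal E_*\ge\mathcal E/4$, and the result follows. □
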